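# Paying Peers on a Budget: Optimal Dependence on the Slope under Peer-Prediction Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a data collector who selects data providers to maximize a monotone submodular utility, scores each of them against its best selected peer, and must keep the total expected payment within a budget. Radanovic, Singla, Krause, and Faltings introduced this problem and proved the approximation ratio $1-e^{-(1-\alpha)(1-2\gamma)/(1+r)}$. Here $\alpha$ is the slope of the cost function, $r$ bounds the cost ratio of two peers, and $\gamma<1/2$ bounds the budget share of one provider. This ratio decays linearly in $1-\alpha$ and vanishes as $r$ grows. We determine the best possible dependence on the slope. With no assumption on $r$ or $\gamma$, a randomized polynomial-time algorithm achieves ratio $\Omega((1-\alpha)^{3/4})$. For fixed $r$ and $\alpha$, the ratio improves to $\Omega((1-\alpha)^{1/2})$, with a hidden constant independent of $r$. Both bounds are optimal up to absolute constant factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The explicit forms of our guarantees exceed the earlier ratio for all values of its parameters.

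## Introduction

Crowdsourced measurements are often impossible to verify directly. Peer-prediction mechanisms (Miller, Resnick, and Zeckhauser 2005) deal with this by paying a provider according to how its report relates to that of a correlated provider. A collector who uses such a mechanism faces two complications. A provider is usable only if one of its peers is also selected. Moreover, selecting a new provider can raise the payments of those already selected, because it may be a better peer for them.

Radanovic et al. (2018) modeled this as submodular maximization with *peer-prediction constraints* (PPC). They measured the second complication by the *slope* $\alpha$: adding a provider raises the total cost by at most $1/(1-\alpha)$ times that provider's smallest payment. Their greedy algorithm shrinks the budget by the factor $1-\alpha$, and their main theorem gives it the ratio

$$1-\exp\Big(-\frac{(1-\alpha)(1-2\gamma)}{1+r}\Big). \tag{1}$$

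We are not aware of a later improvement. Since $r\ge1$, this ratio is always below $1-e^{-(1-\alpha)/2}$.

### Overview of Our Approach

A payment rises only when *two* particular providers are both selected. If we sample from a suitable fractional solution at rate $p$, the utility therefore scales like $p$, while the extra payments scale like $p^2/(1-\alpha)$. This suggests a rate of about $(1-\alpha)^{1/2}$.

The need for peers forces us to sample in two stages: first the centers of stars, and then the leaves of each star. The second stage loses a further factor $(1-\alpha)^{1/4}$, and this loss turns out to be unavoidable. The paper contributes:

- An algorithm with ratio $\Omega((1-\alpha)^{3/4})$ on all instances, with no dependence on $r$ or $\gamma$.
- An algorithm with ratio $\Omega((1-\alpha)^{1/2})$, in which $r$ affects only the running time.
- Hardness results that match both ratios up to constant factors, even for modular utilities.

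The results concern approximability. Unlike the earlier greedy method, our algorithms are randomized, and their running times are polynomials of large degree.

## Problem Statement

We use the model of Radanovic et al. (2018) with shorter notation.

### Nodes and Utility

There is a set $V$ of $n$ nodes and a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, given by a value oracle. We write $f(T|S)=f(S\cup T)-f(S)$.

### Peers and Payments

Peers are neighbors in an undirected graph on $V$ without isolated nodes. For peers $v$ and $u$, let $w(v,u)>0$ be the expected payment to $v$ when it is scored against $u$. It may differ from $w(u,v)$. For all other pairs, including $u=v$, put $w(v,u)=0$. Let $m(v)$ be the minimum of $w(v,u)$ over the peers $u$ of $v$, and define

$$\pi_S(v)=\max\Big\{m(v),\ \max_{u\in S}w(v,u)\Big\},\qquad c(S)=\sum_{v\in S}\pi_S(v).$$

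The functions $m$ and $c$ are called $c_m$ and $c_e$ in the original paper. The cost $c$ is monotone. Its slope is at most $\alpha\in[0,1)$ if

$$c(S\cup\{u\})-c(S)\le K\,m(u)\quad\text{for all }S\text{ and }u\notin S,\qquad\text{where }K=\frac1{1-\alpha}. \tag{2}$$

As in the original algorithm, $\alpha$ is part of the input. Any upper bound on the slope will do. We put $\kappa=K-1$. The other parameters in (1) are a number $r$ with $m(u)\le r\,m(v)$ for all peers $u,v$, and $\gamma=K\max_v m(v)/B$, where $B$ is the budget.

### Optimization Problem

A set is *peered* if each of its nodes has a peer in the set. It is *feasible* if it is peered and costs at most $B$. Let $S^*$ be a feasible set of maximum utility, and let $F^*=f(S^*)$. An algorithm has *ratio* $\rho$ if it always returns a feasible set and its expected utility is at least $\rho F^*$.

Running times are expected and omit factors polynomial in the encoding length. We describe sampling and Euclidean projection in exact arithmetic.

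Every node of a feasible set lies in a feasible pair, so our algorithms use only such nodes. Let $F_0$ be the largest utility of a feasible pair. We may assume that such a pair exists and that $F_0>0$, since otherwise $F^*=0$. Then $F_0\le F^*$, and every set we handle has utility at most $nF_0$.

## Methodology

We first show which dependence on the slope one can hope for. We then derive linear inequalities from (2) and use them to build a relaxation.

### Hardness Result

Let $\operatorname{is}(H)$ be the independence number of a graph $H$. The graph is *$d$-claw-free* if no vertex has $d$ pairwise nonadjacent neighbors. We use the following gap result, established by Lee and Manurangsi (2023) in the proof of their Theorem 4.

> For every sufficiently large integer $d$, a randomized polynomial-time reduction maps a SAT formula to a $d$-claw-free graph $H$ and an integer $s\ge1$. With probability at least $2/3$, we have $\operatorname{is}(H)\ge s$ if the formula is satisfiable, and $\operatorname{is}(H)\le 6s/d$ if it is not.

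**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for every fixed $\alpha$ sufficiently close to $1$, no polynomial-time algorithm has*

*(a) ratio $C(1-\alpha)^{3/4}$ on instances of slope at most $\alpha$, or*

*(b) ratio $C(1-\alpha)^{1/2}$ on instances of slope at most $\alpha$ with $r=1$.*

*Both claims hold even if $f$ is modular and $\gamma$ is below any given positive constant.*

*Proof.* (a) Let $d=\lfloor K^{1/4}\rfloor$. Apply the reduction to one formula with parameters $d^2$ and $d$, obtaining $(H_1,s_1)$ and $(H_2,s_2)$. Create a *center* $u$ for every vertex of $H_1$. Create a *leaf* $(u,v)$ for every center $u$ and every vertex $v$ of $H_2$. The peers and payments are as follows.

1. A center $u$ is a peer of each leaf $(u,v)$. On this edge the center is paid $s_2$ and the leaf is paid $1$.
2. Centers adjacent in $H_1$ are peers, and both are paid $d^2s_2$.
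3. Leaves $(u,v)$ and $(u,v')$ with $v,v'$ adjacent in $H_2$ are peers, and both are paid $d^3$.

Thus $m=s_2$ on centers and $m=1$ on leaves. Let $f$ count the selected leaves, and let $B=2s_1s_2$.

We check the slope. Adding a center raises the payment of another selected node only if that node is an adjacent center with no selected neighbor in $H_1$. Such centers are pairwise nonadjacent, so there are fewer than $d^2$ of them. Including the new center's own payment, the cost rises by at most $d^2\cdot d^2s_2$. In the same way, adding a leaf raises the cost by at most $d\cdot d^3$. Since $d^4\le K$, condition (2) holds.

Suppose $\operatorname{is}(H_1)\ge s_1$ and $\operatorname{is}(H_2)\ge s_2$. Choose $s_1$ independent centers and $s_2$ independent leaves for each. This set is feasible and has utility $s_1s_2$.

Suppose instead that $\operatorname{is}(H_1)\le6s_1/d^2$ and $\operatorname{is}(H_2)\le6s_2/d$, and take any feasible set. At most $B/(d^2s_2)=2s_1/d^2$ of its centers have a selected center as a peer. The other centers are independent, so there are at most $8s_1/d^2$ centers in all. At most $B/d^3$ selected leaves have a selected leaf as a peer. Every other selected leaf needs its own center, and those sharing a center are independent in $H_2$. The utility is therefore at most

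$$\frac{2s_1s_2}{d^3}+\frac{8s_1}{d^2}\cdot\frac{6s_2}{d}=\frac{50s_1s_2}{d^3}.$$

In the first case, an algorithm of ratio $100/d^3$ exceeds this threshold with probability at least $50/d^3$. By repetition it distinguishes the two cases with arbitrarily small constant error.

It remains to handle the error of the reduction. Draw a large constant number of independent copies of $(H_1,s_1)$ as rows and of $(H_2,s_2)$ as columns, and test every combination. Accept if, in a majority of the rows, a majority of the tests exceed the threshold. With high probability, a majority of the rows and a majority of the columns are correct outputs of the reduction. This decides SAT with bounded error.

(b) Let $d=\lfloor K^{1/2}\rfloor$ and obtain $(H,s)$. Pay $d$ in both directions on every edge of $H$. Add a hub that is a peer of every vertex, with payment $1$ in both directions. Let $f$ count the selected vertices of $H$, and let $B=s+1$.

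Then $m\equiv1$, so $r=1$. As above, adding a node raises the cost by at most $d^2\le K$. The optimum is at least $s$ in the satisfiable case, and at most $6s/d+(s+1)/d\le8s/d$ in the other. Hence ratio $16/d$ would decide SAT.

Finally, replace $H_1$ (or $H$) by many disjoint copies and scale $s_1$ (or $s$) accordingly. This makes $\gamma$ as small as desired. ∎

### Linear Consequences of the Slope

An *offer* is a pair $i=(v_i,\ell_i)$ of a node and a price, where $\ell_i=w(v_i,u)$ for some peer $u$ of $v_i$. There are at most $n^2$ offers, and $\ell_i\ge m(v_i)$. We apply $f$, $c$, and the words peered and feasible to a collection of offers through its set of nodes. The function $f$ remains monotone and submodular on offers.

The *excess* that node $u$ causes for offer $i$ is

$$\operatorname{ex}_u(i)=\max\{0,\ w(v_i,u)-\ell_i\}.$$

We extend $\ell$ and $\operatorname{ex}_u$ additively to multisets of offers, and put $\operatorname{ex}(I,I')=\sum_{i'\in I'}\operatorname{ex}_{v_{i'}}(I)$. A set $I$ of offers is *sound* if it is peered and $\operatorname{ex}(I,I)=0$. From now on we identify $S^*$ with the set of offers $(v,\pi_{S^*}(v))$, $v\in S^*$.

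**Lemma 1.**

*(i) Every multiset $I$ of offers satisfies $c(I)\le\ell(I)+\operatorname{ex}(I,I)$.*

*(ii) $S^*$ is sound, $\ell(S^*)\le B$, and $\operatorname{ex}_u(S^*)\le\kappa\,m(u)$ for every $u\in V$.*

*(iii) $w(v,u)\le K\,m(v)$ for all $v,u$.*

Part (ii) is the key point. It gives a linear inequality for every node, whether or not that node is selected.

### Relaxed Optimization Problem

A *menu* consists of:

- a sound *base* $S_0$ whose residual budget $b=B-\ell(S_0)$ is nonnegative;
- a *cap* $\Delta\in(0,\infty]$;
- a family of nonempty sets $A$ of offers, called *anchors*, such that $S_0\cup A$ is sound and $f(A|S_0)\le2\Delta$;
- for each anchor $A$, a list $L_A$ of offers $i\notin A$, called *followers*, such that $S_0\cup A\cup\{i\}$ is sound and $f(i|S_0)\le\Delta$.

Fix $\delta\in(0,1/10)$. Let $\mathcal P$ be the polytope of vectors $x=(z,y)$ with $0\le z_A\le1$ for each anchor, $0\le y_{Ai}\le z_A$ for $i\in L_A$, and

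$$\sum_A\Big(z_A\,\ell(A)+\sum_{i\in L_A}y_{Ai}\,\ell_i\Big)\le(1+\delta)b, \tag{3}$$

$$\sum_A\Big(z_A\operatorname{ex}_u(A)+\sum_{i\in L_A}y_{Ai}\operatorname{ex}_u(i)\Big)\le\kappa\,m(u)\quad\text{for all }u, \tag{4}$$

$$\sum_{i\in L_A}y_{Ai}\operatorname{ex}_u(i)\le\kappa\,m(u)\,z_A\quad\text{for all }u\text{ and }A. \tag{5}$$

Constraint (4) will control the excess between different stars. Constraint (5) will control the excess inside one star.

Put $g_S(T)=\min\{\Delta,f(T|S)\}$, which is monotone and submodular in $T$. An integral point of $\mathcal P$ has one *part* $A\cup\{i:y_{Ai}=1\}$ for each anchor with $z_A=1$. We say that the point *certifies* a number $F$ if

$$F\le f(S)+\sum_{\text{parts }P}g_S(P)\qquad\text{for every }S\supseteq S_0. \tag{6}$$

## Algorithm

The two sampling rates $p,q\in(0,1]$ are defined by

$$p+\kappa p^2=1,\qquad q+\kappa p\,q^2=1. \tag{7}$$

**Lemma 2.** *We have $p\ge0.866\,(1-\alpha)^{1/2}$ and $p(1-e^{-q})\ge0.503\,(1-\alpha)^{3/4}$.*

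Given $x\in\mathcal P$ and an anchor $A$, give each $i\in L_A$ an independent exponential clock of rate $y_{Ai}/z_A$. The rate is zero if $z_A=0$. Let $T_A(s)$ consist of $A$ and the followers whose clocks ring by time $s$.

We define a *sampling process* $S(t)$ with $S(0)=S_0$. Each anchor $A$ arrives according to an independent Poisson process of rate $z_A$. At each arrival we draw a fresh copy of $T_A(q)$, called a *bundle*. We add $A$ to the current set. We then add the bundle's followers in a fixed order, for as long as the utility gained in this arrival is below $\Delta$. By the menu conditions, a bundle $T$ arriving at state $S$ satisfies

$$g_S(T)\le\text{utility gained}\le2\Delta. \tag{8}$$

Let $\beta=1$ if the menu has no followers, and $\beta=1-e^{-q}$ otherwise. Let $M$ be the number of variables of $\mathcal P$, and put

$$\theta=(1+\delta)^{-2},\qquad R=1+\lceil(Mn/\delta)^2\rceil,\qquad \eta=\frac1{nF_0\sqrt R}.$$

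> **Algorithm 1: PPCSample**
>
> 1. Set $x^1=0$.
> 2. For $j=1,\dots,R$:
>    - Independently draw $t\in[0,\theta p]$ with density proportional to $e^{\beta t}$, and $s\in[0,q]$ with density proportional to $e^s$.
>    - Using $x^j$, independently draw $S=S(t)$ and a set $T_A=T_A(s)$ for each anchor.
>    - Form the affine function $\Lambda^j(z,y)=f(S)+\sum_A\big(z_A\,g_S(T_A)+\sum_{i\in L_A}y_{Ai}\,g_S(i|T_A)\big)$.
>    - Let $x^{j+1}$ be the Euclidean projection of $x^j+\eta\nabla\Lambda^j$ onto $\mathcal P$.
> 3. Choose $j\in\{1,\dots,R\}$ uniformly and run a fresh sampling process with $x^j$. Return $\widetilde S=S(\theta p)$ and the bundles $T_1,\dots,T_N$ that arrived.

The set $\widetilde S$ is peered, but it may exceed the budget. The complete algorithms run PPCSample on a collection of menus, repair each output, and keep the best feasible set.

### Analysis

**Theorem 2.** *Let $\epsilon\in(0,1/2)$. On instances of slope at most $\alpha$, with no assumption on $\gamma$, randomized algorithms achieve the following ratios.*

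*(a) In time $n^{O(\epsilon^{-2}\log(1/\epsilon))}$, the ratio*

$$1-e^{-p(1-e^{-q})}-\epsilon\ \ge\ 1-e^{-0.503\,(1-\alpha)^{3/4}}-\epsilon.$$

*(b) In time $n^{O(1)}$, with an absolute constant in the exponent, the ratio $0.03\,(1-\alpha)^{3/4}$.*

*(c) In time $n^{O(rK\epsilon^{-3}\log(1/\epsilon))}$, the ratio*

$$1-e^{-p}-\epsilon\ \ge\ 1-e^{-0.866\,(1-\alpha)^{1/2}}-\epsilon.$$

Together with Theorem 1, this shows that the best polynomial-time ratio is $\Theta((1-\alpha)^{3/4})$ in general, and $\Theta((1-\alpha)^{1/2})$ when $r$ and $\alpha$ are fixed. For the latter, take $\epsilon=0.1(1-\alpha)^{1/2}$ in (c).

The table compares the guarantees, omitting $\epsilon$. The earlier bound is evaluated in its most favorable case, $r=1$ and $\gamma\to0$.

| $\alpha$ | Bound (1) | Theorem 2(a) | Theorem 2(c) |
|---|---|---|---|
| 0 | 0.393 | 0.469 | 0.632 |
| 0.5 | 0.221 | 0.267 | 0.461 |
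| 0.9 | 0.049 | 0.099 | 0.246 |
| 0.99 | 0.005 | 0.023 | 0.091 |

**Corollary 1.** *A single polynomial-time algorithm has ratio greater than $1-e^{-(1-\alpha)/2}$ for every $\alpha$. It therefore improves on (1) for all $\alpha$, $r$, and $\gamma$.*

The proof of Theorem 2 rests on four more lemmas, and all proofs are given in full in the appendix. The first two lemmas bound the expected cost and utility of the sample. For $J\subseteq\{1,\dots,N\}$, define

$$W(J)=\sum_{j\in J}\ell(T_j)+\sum_{j,j'\in J}\operatorname{ex}(T_j,T_{j'}),\qquad W=W(\{1,\dots,N\}).$$

There is no excess in either direction between $S_0$ and a bundle. By Lemma 1(i), the base together with the bundles in $J$ costs at most $\ell(S_0)+W(J)$.

**Lemma 3.** *For every $x\in\mathcal P$, the sampling process run to time $\theta p$ satisfies $\mathbb E W\le b/(1+\delta)$.*

**Lemma 4.** *If some integral point of $\mathcal P$ certifies $F\ge\delta F^*$, then*

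$$\mathbb E f(\widetilde S)\ge\theta\,(1-e^{-\beta p})\,(F-\delta F^*).$$

### Enforcing the Budget

A single payment can be comparable to the whole budget, so $W$ need not be concentrated. We use two repairs. The first deletes a few bundles and preserves the constants.

**Lemma 5.** *Let $k\ge1$ be an integer and let $\Delta<\infty$. With probability at least $1-(1+\delta)^{-k}$, undoing at most $2k$ arrivals turns $\widetilde S$ into a feasible set of utility at least $f(\widetilde S)-4k\Delta$.*

The second repair loses a constant factor, but needs no cap on the gains.

**Lemma 6.** *Let $b>0$. Suppose either that there are no followers and every anchor has price at most $b$, or that every anchor and every follower has price at most $b/2$. Then one can efficiently cover $\widetilde S$ by at most $1+4W/b$ feasible sets.*

## Related Work

**Selection with peer constraints.** The model, the slope, and the use of large payments to encode graph conflicts are due to Radanovic et al. (2018). Their hardness result rules out the ratio $n^{-1+\epsilon}$ when the slope is unrestricted. Borradaile, Heeringa, and Wilfong (2012) studied the peer requirement with modular costs and utilities, and we use their decomposition of solutions into stars. For submodular utilities with opening costs for bins, Cellinese et al. (2018) obtained the ratio $\frac12(1-e^{-(1-1/e)})-\epsilon$. The constant $1-e^{-(1-1/e)}$, which Theorem 2(a) gives at $\alpha=0$, is the inapproximability threshold of Rubinstein, Seeman, and Singer (2015) for adaptive seeding with costs. In these last three models, selecting an element never raises the price of another.

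**Submodular maximization and nonlinear budgets.** For supermodular costs, Srivastava and Teng (2026) give a greedy bicriteria guarantee that decays linearly in one minus their curvature parameter. The cost studied here need not be supermodular. Scaling a fractional solution to balance linear and quadratic terms, as in (7), appears in the golden-ratio algorithm of Klimm et al. (2019). Constraint (4) is a priced analogue of the neighborhood inequalities for independent sets used, for example, by Chekuri and Quanrud (2023).

**Techniques.** Lemma 4 applies the Poisson clock argument of Calinescu et al. (2007) at two levels. It combines this with online gradient ascent (Zinkevich 2003) and the exponential weights of non-oblivious optimization (Filmus and Ward 2014; Zhang et al. 2022). Lemma 5 adapts the deletion method of Rödl and Ruciński (1995); see also Janson and Ruciński (2004). Guessing valuable elements follows Sviridenko (2004).

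## Conclusion

We have determined, up to constant factors, how the approximability of information gathering with peers depends on the slope. The exponent is $3/4$ in general and $1/2$ when peers have comparable costs. The exact constants remain open. It would also be useful to have a fast combinatorial algorithm with the same exponents.

## Appendix

### Proof of Lemma 1

(i) Let $S$ be the node set of $I$. For $v\in S$, choose $i\in I$ with $v_i=v$. We have $m(v)\le\ell_i$, and $w(v,u)\le\ell_i+\operatorname{ex}_u(i)$ for every $u$. Hence $\pi_S(v)\le\ell_i+\sum_{u\in S}\operatorname{ex}_u(i)$. Summing over $v$ gives the claim.

(ii) The prices in $S^*$ are the actual payments. Thus $\ell(S^*)=c(S^*)\le B$, and nodes of $S^*$ cause no excess for it. For any other node $u$, adding $u$ raises the payment of each $i\in S^*$ by exactly $\operatorname{ex}_u(i)$, and $u$ itself is paid at least $m(u)$. By (2), $m(u)+\operatorname{ex}_u(S^*)\le Km(u)$.

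(iii) For $u\ne v$, we have $w(v,u)\le c(\{u,v\})-c(\{u\})\le Km(v)$. ∎

### Proof of Lemma 2

Put $P=1/p$ and $Q=1/q$. The first equation in (7) gives $\kappa=P^2-P$, and hence $\kappa p=P-1$. The second then gives $P=Q^2-Q+1$. Therefore

$$K=\tfrac34P^2+\big(\tfrac P2-1\big)^2\ge\tfrac34P^2,\qquad P=\big(Q-\tfrac12\big)^2+\tfrac34.$$

The first relation yields $p\ge\frac{\sqrt3}2K^{-1/2}$.

Next we use $\coth x\le1/x+x/3$ for $x>0$, the bound $q\le1$, and Cauchy–Schwarz:

$$\frac1{1-e^{-q}}=\frac12+\frac12\coth\frac q2\le\Big(Q-\frac12\Big)+\frac{13}{12}\le\sqrt{1+\frac43\Big(\frac{13}{12}\Big)^2}\,\sqrt P=\sqrt{\frac{277}{108}}\,\sqrt P.$$

It follows that

$$\frac1{p(1-e^{-q})}\le\sqrt{\frac{277}{108}}\,\Big(\frac43\Big)^{3/4}K^{3/4}<1.988\,K^{3/4},$$

and $1/1.988>0.503$. ∎

### Proof of Lemma 3

The number $N$ of bundles is Poisson with mean $\lambda=\theta p\sum_Az_A$. Given $N$, the bundles are independent and identically distributed. Here a bundle is the whole set drawn, including any followers that were not added.

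Put $a=\sum_Az_A\ell(A)$ and $l=\sum_{A,i}y_{Ai}\ell_i$. A bundle with anchor $A$ contains follower $i$ with probability at most $qy_{Ai}/z_A$. So the expected number $\mu_i$ of bundles containing offer $i$ satisfies

$$\mu_i\le\theta p\Big(\sum_{A\ni i}z_A+q\sum_{A:\,i\in L_A}y_{Ai}\Big).$$

We bound the three contributions to $\mathbb EW$.

*Prices.* These contribute $\sum_i\mu_i\ell_i\le\theta p(a+ql)$.

*Excess between different bundles.* By (4) and $q\le1$, we have $\sum_i\mu_i\operatorname{ex}_u(i)\le p\kappa\,m(u)$ for all $u$. Since $\mathbb E[N(N-1)]=\lambda^2$, this contribution equals

$$\sum_{i'}\mu_{i'}\sum_i\mu_i\operatorname{ex}_{v_{i'}}(i)\le p\kappa\sum_{i'}\mu_{i'}\ell_{i'}\le\theta\kappa p^2(a+ql).$$

*Excess inside a bundle.* By soundness, only pairs of distinct followers contribute. Their clocks are independent, so by (5) this contribution is at most

$$\theta p\sum_{A:\,z_A>0}\frac{q^2}{z_A}\sum_{i'\in L_A}y_{Ai'}\sum_{i\in L_A}y_{Ai}\operatorname{ex}_{v_{i'}}(i)\le\theta\kappa pq^2\,l.$$

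Adding the three bounds and applying (7) and (3), we get

$$\mathbb EW\le\theta\big[(p+\kappa p^2)(a+ql)+\kappa pq^2l\big]=\theta(a+l)\le\frac b{1+\delta}.\qquad∎$$

### Proof of Lemma 4

Let $x^*$ certify $F$. For its part $P$ with anchor $A$, and any $T_A\supseteq A$, monotonicity and submodularity give

$$g_S(P)\le g_S(T_A)+\sum_{i\in P\setminus A}g_S(i|T_A).$$

By (6), we have $\Lambda^j(x^*)\ge F$ for every $j$ and every outcome.

Projection onto $\mathcal P$ does not increase the distance to $x^*$. Hence

$$2\eta\big(\Lambda^j(x^*)-\Lambda^j(x^j)\big)\le\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2+\eta^2\|\nabla\Lambda^j\|^2.$$

We have $\|x^1-x^*\|^2\le M$, and every coordinate of $\nabla\Lambda^j$ lies in $[0,nF_0]$. Summing over $j$ gives

$$\frac1R\sum_{j=1}^R\Lambda^j(x^j)\ge F-\frac{MnF_0}{\sqrt R}\ge F-\delta F^*. \tag{9}$$

Now condition on $x^j=(z,y)$, and let $\phi(t)=\mathbb Ef(S(t))$. The process $S(t)$ is a finite continuous-time Markov chain, so $\phi$ is smooth. By (8),

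$$\phi'(t)\ge\sum_Az_A\,\mathbb E\,g_{S(t)}(T_A(q)). \tag{10}$$

For fixed $S$, put $\psi_A(s)=\mathbb E\,g_S(T_A(s))$. The clocks are memoryless, so

$$z_A\psi_A'(s)=\sum_{i\in L_A}y_{Ai}\,\mathbb E\,g_S(i|T_A(s)).$$

Given $S$, the term of $\Lambda^j(x^j)$ belonging to $A$ therefore has expectation

$$z_A\int_0^q\frac{e^s\big(\psi_A(s)+\psi_A'(s)\big)}{e^q-1}\,ds=z_A\,\frac{e^q\psi_A(q)-\psi_A(0)}{e^q-1}\le\frac{z_A\psi_A(q)}\beta.$$

If there are no followers, then $\psi_A$ is constant, and the last step indeed holds with $\beta=1$.

Averaging over $S$ and $t$ and using (10), we obtain

$$\mathbb E[\Lambda^j(x^j)\mid x^j]\le\int_0^{\theta p}\frac{e^{\beta t}\big(\beta\phi(t)+\phi'(t)\big)}{e^{\beta\theta p}-1}\,dt\le\frac{\phi(\theta p)}{1-e^{-\beta\theta p}}.$$

Take expectations, average over $j$, and apply (9). This gives $\mathbb Ef(\widetilde S)\ge(1-e^{-\beta\theta p})(F-\delta F^*)$. By concavity, $1-e^{-\beta\theta p}\ge\theta(1-e^{-\beta p})$. ∎

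### Proof of Lemma 5

Condition on the point $x$ used in the last step of the algorithm. If $b=0$, then (3) forces $z=0$, and $\widetilde S=S_0$ is feasible. So assume $b>0$.

The quantity $W$ is a sum of nonnegative *terms* of two kinds: $X_j=\ell(T_j)+\operatorname{ex}(T_j,T_j)$ for each index $j$, and $X_{jj'}=\operatorname{ex}(T_j,T_{j'})$ for each ordered pair $j\ne j'$. Let $\xi_1$ and $\xi_2$ be their means for independent bundles. With $\lambda=\mathbb EN$, we have $\mathbb EW=\lambda\xi_1+\lambda^2\xi_2$.

Let $Z$ be the sum, over all sequences of $k$ terms with pairwise disjoint index sets, of the product of these terms. Given $N$, the factors in each product are independent. The factorial moment of $N$ of order $t$ is $\lambda^t$. Grouping the sequences by the number $a$ of terms of the second kind gives

$$\mathbb EZ=\sum_{a=0}^k\binom ka\lambda^{k+a}\,\xi_1^{k-a}\,\xi_2^{a}=(\mathbb EW)^k.$$

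Suppose that $W(J)>b$ for every $J$ that omits at most $2k$ indices. After any choice of fewer than $k$ terms, the terms disjoint from them then sum to more than $b$. Hence $Z\ge b^k$. By Markov's inequality and Lemma 3, this happens with probability at most $(1+\delta)^{-k}$.

Otherwise, some $J$ omitting at most $2k$ indices has $W(J)\le b$. Keep $S_0$ and, for each $j\in J$, the anchor and all followers taken at arrival $j$. This set is a union of peered sets, and it costs at most $\ell(S_0)+W(J)\le B$. By submodularity, each retained arrival gains at least as much as it did before. By (8), the total loss is at most $2k\cdot2\Delta$. ∎

### Proof of Lemma 6

We use a packing fact. Items of total weight $X$ can be split into at most $\max\{1,2X/C\}$ groups, each of which has weight at most $C$ or is a single item. To see this, start from singletons and merge two groups whenever their combined weight is at most $C$. At the end, any two groups together weigh more than $C$.

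Give each occurrence of an offer $i$ in a bundle the weight $\ell_i+\sum_{j}\operatorname{ex}(\{i\},T_j)$. These weights sum to $W$. Call a bundle *light* if its weight is at most $b$.

Pack the light bundles, of total weight $W_0$, with $C=b$. This gives at most $1+2W_0/b$ groups, where we use one empty group if no bundle is light. Each group $J$ has $W(J)\le b$, so it is feasible together with $S_0$.

Now take a bundle $T$ with anchor $A$ and weight $W_T>b$. If $T=A$, then $S_0\cup A$ is feasible. Otherwise, pack its followers with $C=b/2$ into at most $4W_T/b$ groups. Every group $\Gamma$ satisfies $\ell(\Gamma)+\operatorname{ex}(\Gamma,\Gamma)\le b/2$. This follows either from its weight or, for a single follower, from its price. All other excess within $S_0\cup A\cup\Gamma$ is zero, and $\ell(A)\le b/2$. By Lemma 1(i), this set is feasible.

In total we use at most $1+2W_0/b+4(W-W_0)/b\le1+4W/b$ sets. ∎

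### Proof of Theorem 2

An inclusion-minimal edge cover of the peer graph induced by $S^*$ is a forest of stars. It partitions $S^*$ into *stars*, each with a center and at least one leaf.

By Lemma 1(ii), an integral point whose parts are disjoint subsets of $S^*\setminus S_0$ satisfies (3)–(5) whenever $S_0\subseteq S^*$. The numerical lower bounds in (a) and (c) follow from Lemma 2.

**Common setup for (a) and (c).** Put

$$\delta=\epsilon/13,\qquad k=\Big\lceil\frac{\ln(1/\delta)}{\ln(1+\delta)}\Big\rceil,\qquad h=\lceil k/\delta\rceil.$$

Try all caps $\Delta=2^jF_0/h$ with $0\le j\le\lceil\log_2n\rceil$, each time replacing $f$ by the monotone submodular function $\min\{f,h\Delta\}$. We analyze a trial with $F^*\le h\Delta\le2F^*$. In this trial the utilities of feasible sets are unchanged, and $f\le2F^*$ everywhere.

For each menu specified below, run PPCSample and try all ways of undoing at most $2k$ arrivals. Return the best feasible set found, or the empty set if there is none. If some menu has a point certifying $F^*$, then by Lemmas 4 and 5 the expected utility is at least

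$$\theta(1-\delta)(1-e^{-\beta p})F^*-2\delta F^*-4k\Delta\ \ge\ (1-e^{-\beta p}-13\delta)F^*.$$

Here we used $\theta(1-\delta)\ge1-3\delta$ and $4k\Delta\le8\delta F^*$. It remains to specify the menus and the certifying point.

**Part (a).** Try every sound base of at most $4h$ offers with price at most $B$. Use all anchors of size at most two, and all followers, that meet the menu conditions. There are $n^{O(h)}$ menus, each of polynomial size, and $\beta\ge1-e^{-q}$.

To find the right base, repeatedly pick an offer of $S^*$ whose gain over the previously picked offers exceeds $\Delta$. Separately, repeatedly pick a star whose gain over the previously picked stars exceeds $\Delta$. Let $U$ be the union of the picked stars. Each procedure stops after fewer than $h$ picks.

Let $S_0$ contain the picked offers, the centers of the picked stars, and one peer in $S^*$ for each of these. Then $S_0$ is sound and $|S_0|\le4h$. Moreover,

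$$f(i|S_0)\le\Delta\ \text{ for all }i\in S^*,\qquad f(Q|U)\le\Delta\ \text{ for all stars }Q.$$

We partition $S^*\setminus S_0$ into parts, star by star.

- If the center lies in $S_0$, each offer of the star outside $S_0$ forms an anchor on its own.
- Otherwise, take the center and one leaf, omitting that leaf if it lies in $S_0$, as an anchor. The star's other offers outside $S_0$ are its followers.

These anchors and followers belong to the menu, so the parts define an integral point of $\mathcal P$.

For any $S\supseteq S_0$, submodularity gives

$$F^*\le f(S)+\sum_{P\subseteq U}f(P|S)+\sum_{P\not\subseteq U}f(P|S\cup U).$$

A part inside $U$ is a single offer, so $f(P|S)\le\Delta$ and its term equals $g_S(P)$. Any other part lies in some star $Q$, so its term is at most $\min\{f(Q|U),f(P|S)\}\le g_S(P)$. The point therefore certifies $F^*$.

**Part (c).** Put $D=\lceil rK/\delta\rceil$. Try every sound base of at most $h(D+1)$ offers with price at most $B$. Use all anchors of size at most $D+1$ that meet the menu conditions, and no followers. Then $\beta=1$, and the running time is $n^{O(hD)}$.

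Split the leaves of each star into a first group of size between $1$ and $D$, and further groups of size exactly $D$. Let $u$ be the star's center. We turn each group into a *piece* by adding an offer for $u$. The first group receives the offer of $u$ in $S^*$. Every further group $\Gamma$ receives the *top offer* $\hat u=(u,\max_vw(u,v))$.

No node causes any excess for a top offer. By Lemma 1(iii), every $i\in\Gamma$ satisfies $\ell(\hat u)\le Km(u)\le Kr\,\ell_i$. Averaging over $\Gamma$ gives

$$\ell(\hat u)\le\delta\,\ell(\Gamma). \tag{11}$$

Repeatedly pick a piece whose gain over the previously picked pieces exceeds $\Delta$. There are fewer than $h$ picks. Let $S_0$ consist of the offers in $S^*$ of all nodes in the picked pieces. This base is sound.

For each unpicked piece $P$, use $P\setminus S_0$ as an anchor. These anchors are nonempty and distinct, because every leaf lies in exactly one piece. Each is sound together with $S_0$ and has gain at most $\Delta$ over $S_0$, so it belongs to the menu.

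Apart from the added top offers, these anchors use each offer of $S^*\setminus S_0$ at most once. The top offers add nothing to (4). By (11), they add at most $\delta b$ to the left side of (3). We thus have an integral point of $\mathcal P$. Its parts and $S_0$ cover all nodes of $S^*$, and $g_S(A)=f(A|S)$ for each part $A$ and each $S\supseteq S_0$. By submodularity, the point certifies $F^*$.

**Part (b).** Let $\rho=1-e^{-p(1-e^{-q})}$. If $\rho<1/n$, the best feasible pair already has utility $F_0\ge F^*/n>\rho F^*$. So assume $\rho\ge1/n$.

Take $\delta=1/100$ and $\Delta=\infty$, and use the following menus.

1. For each sound pair $S_0$ of price at most $B$: all admissible single-offer anchors of price at most $b$, and no followers.
2. For $S_0=\emptyset$: all sound pairs of price at most $B/2$ as anchors, with all admissible followers of price at most $B/2$.

One of these menus has a point certifying $F^*/2$. Indeed, if some star has utility at least $F^*/2$, take its center and one leaf as the base, and its other leaves as anchors. Otherwise, discard the star of price greater than $B/2$, if there is one. There cannot be two. The remaining stars have joint utility at least $F^*/2$ and form parts in the second menu.

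Fix this menu. If $b=0$, the base is the whole star, and it already has utility at least $F^*/2$. Otherwise, put $\sigma=0.08\rho F^*$. Lemma 4 gives $\mathbb Ef(\widetilde S)\ge0.48\rho F^*=6\sigma$. With Lemma 3,

$$\mathbb E\big[f(\widetilde S)-\sigma(1+4W/b)\big]\ge\sigma.$$

The random variable in brackets is at most $nF^*$. It is therefore positive with probability at least $0.08\rho/n\ge0.08/n^2$. Whenever it is positive, subadditivity of $f$ shows that one of the feasible sets from Lemma 6 has utility at least $\sigma$.

Repeat the procedure $O(n^2)$ times for each menu and keep the best feasible set, so that this event occurs with probability at least $0.97$. The resulting ratio is at least $0.97\cdot0.08\rho\ge\rho/13$. By Lemma 2 and concavity,

$$\rho\ge(1-e^{-1/2})(1-\alpha)^{3/4}\ge0.39\,(1-\alpha)^{3/4},$$

which proves (b). ∎

### Proof of Corollary 1

Run the algorithm of Theorem 2(b) and that of Theorem 2(a) with $\epsilon=10^{-8}$, and keep the better output. Put $x=1-\alpha$.

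If $x\le10^{-5}$, then $0.03x^{3/4}>x/2>1-e^{-x/2}$.

If $x>10^{-5}$, then, since $x^{3/4}\ge x$, the ratio in (a) exceeds $1-e^{-x/2}$ by at least

$$e^{-0.5x}-e^{-0.503x}-\epsilon\ \ge\ 0.003\,x\,e^{-0.503}-\epsilon\ >\ 0.\qquad∎$$
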